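# On the maximal deviation of kernel regression estimators over all monotone NMAR mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract** When responses are not missing at random (NMAR), the data do not determine the response mechanism, and each mechanism leads to its own regression curve. We study the maximal deviation of studentized kernel estimators of these curves, with the maximum taken over the covariate and over every selection probability that is monotone in the response. We assume that the response lies in $[0,1]$ and that the observed data have densities bounded away from zero and infinity. The standard errors carry an extra term that matters only for extreme mechanisms. For $d$ covariates and a bandwidth with $h^d=n^{-\delta}$, we prove a Gumbel limit law with a nonclassical normalization. The maximal deviation is asymptotic to $\tau\sqrt{\log n}$, where $\tau>\sqrt{2\delta}$ is given by an explicit cubic equation. A bootstrap estimate of the centering yields asymptotically exact bands that hold for all monotone mechanisms at once. They cover the kernel-smoothed curves and, under smoothness and undersmoothing, the curves themselves. For the smoothed curves, $\tau$ is the exact local minimax constant. When $1/5<\delta<1/3$, the bands are asymptotically between 1.61 and 1.90 times as wide as the band for one mechanism given in advance.

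**Keywords** Kernel regression · Maximal deviation · Nonignorable missingness · Sensitivity analysis · Uniform bands

## 1 Introduction

We study uniform confidence bands for a regression curve when responses are not missing at random (NMAR) and the response mechanism is unknown. With complete data, such bands rest on the limit law of the maximal deviation of a kernel estimator; see Bickel and Rosenblatt (1973), Johnston (1982) and Liero (1982). For a scalar covariate and bandwidth $h=n^{-\delta}$, the studentized maximal deviation is asymptotic to $\sqrt{2\delta\log n}$, with Gumbel fluctuations of size $1/\sqrt{2\delta\log n}$. Al-Sharadqah and Mojirsheibani (2020) extended this to responses missing at random.

Let $m(x)=E(Y|X=x)$, let $\Delta$ indicate that $Y$ is observed, and put $\pi(x,y)=P(\Delta=1|X=x,Y=y)$. Mojirsheibani (2022) obtained the same law, for $1/5<\delta<1/3$, under the NMAR model of Kim and Yu (2011),

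$$\pi(x,y)=\frac1{1+\exp\{g(x)+\gamma y\}}.\tag{1}$$

His result needs an estimator with $\sqrt{nh\log n}\,(\widehat\gamma-\gamma)\to_p0$. However, without further restrictions, neither the form (1) nor the value of $\gamma$ can be learned from the incomplete sample. The usual estimators of $\gamma$ require a follow-up sample or an instrument (Kim and Yu 2011; Shao and Wang 2016).

In the absence of such information, the standard remedy is a sensitivity analysis, in which the curve is computed under many mechanisms (Scharfstein et al. 1999; Rosenbaum 2002). An analyst who inspects these curves and then reports some of them needs all the bands to hold at once. So does one who fits a mechanism to the same data by an unspecified method. Armstrong and Kolesár (2018) make the corresponding point about bandwidths. How much wider must such bands be?

We answer this question for the nonparametric family

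$$\pi(x,y)=\frac1{1+e^{g(x)}\varphi_x(y)},\qquad \varphi_x:[0,1]\to(0,\infty)\ \text{ monotone}.\tag{2}$$

It consists of all selection probabilities with values in $(0,1)$ that are monotone in $y$. The shape, strength and direction of $\varphi_x$ may change arbitrarily with $x$. Model (1) is included for every real $\gamma$.

Suppose that the observed data have densities bounded away from zero and infinity, and that $h^d=n^{-\delta}$. With the standard errors (7) below, we show that the maximal deviation over $x$ and over all of (2) is asymptotic to $\tau\sqrt{\log n}$, where

$$\tau^2-3\kappa^{2/3}\tau^{2/3}+2\kappa=2\delta,\qquad \tau>\sqrt\kappa,\tag{3}$$

and $\kappa=(1-\delta)/2$. If the odds of nonresponse may vary in $y$ only by a factor $n^\kappa$ with a smaller $\kappa$, then (3) holds with that $\kappa$. We prove a Gumbel law with an explicit scale, construct asymptotically exact bands, and show that no estimator of the kernel-smoothed curves improves on $\tau$ in the local minimax sense.

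The nearest earlier results concern much smaller index sets. For kernel estimators indexed by classes of Vapnik–Chervonenkis type, the first-order constant remains the classical one (Einmahl and Mason 2000; Mason 2004). Finitely many additional smooth parameters affect only the lower-order terms of the centering (Qiao 2021). Bootstrap bands over finitely many sensitivity parameters appear in Rubinstein et al. (2024). In our problem both the leading term and the scale change. To our knowledge, neither was known.

Several of our tools are borrowed. Simultaneous inference on monotone contrasts of normal means leads to chi-bar-square laws (Marcus and Peritz 1976; Robertson et al. 1988). Our Gaussian and bootstrap approximations are applications of Chernozhukov et al. (2017). Ehrhard's (1983) inequality is a known source of regularity for Gaussian suprema (Lifshits 1995; Vijaykumar 2026). The lower bound combines independent local perturbations, as in Korostelev (1993), with the idea of Anderson's (1955) inequality.

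Section 2 contains the estimators and the three theorems. Section 3 evaluates the constants, and the Appendix gives the proofs.

## 2 Main results and methodology

### 2.1 The framework and preliminaries

Let $X\in\mathbb R^d$, $Y\in[0,1]$ and $O=(\Delta,\Delta Y)$. We observe independent copies $(X_i,O_i)$, $i=1,\dots,n$. For $1\le\Gamma\le\infty$, let $\mathcal M(\Gamma)$ be the set of monotone functions $\varphi:[0,1]\to(0,\infty)$ with $\max\varphi\le\Gamma\min\varphi$.

For a law $Q$ of $O$, write $QF=\int F\,dQ$ and define

$$\mu=\frac{Q\{\Delta Y\varphi(Y)\}}{Q\{\Delta\varphi(Y)\}},\qquad \omega(y)=\frac{Q(1-\Delta)}{Q\{\Delta\varphi(Y)\}}\,\varphi(y),\qquad m_\varphi[Q]=Q(\Delta Y)+\mu\,Q(1-\Delta).\tag{4}$$

If the odds of nonresponse are proportional to $\varphi$, then Bayes' formula shows that these odds equal $\omega$, that $\mu$ is the mean among nonrespondents, and that $m_\varphi[Q]$ is the mean of $Y$. The influence function of $m_\varphi[Q]$ is

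$$\psi=\Delta Y+(1-\Delta)\mu+\Delta\,\omega(Y)(Y-\mu)-m_\varphi[Q].\tag{5}$$

Let $m_\varphi(x)$ be the value of $m_\varphi[Q]$ at the conditional law of $O$ given $X=x$. Under (2), $m(x)=m_{\varphi_x}(x)$. Every $\varphi$ is compatible with the law of the observed data.

We use the following assumptions.

**Assumption (A)** On an open set containing $[0,1]^d$,

$$P(X\in dx,\Delta=0)=f_0(x)\,dx,\qquad P(X\in dx,Y\in dy,\Delta=1)=f_1(x,y)\,dx\,dy,$$

where $1/C_0\le f_0(x),f_1(x,y)\le C_0$ for all $y\in[0,1]$.

**Assumption (B)** The kernel $K$ is a symmetric Lipschitz density on $\mathbb R^d$ that vanishes outside $[-1,1]^d$. The bandwidth satisfies $h^d=n^{-\delta}$ with $0<\delta<1$. We put $N=nh^d$.

**Assumption (C)** The sequence $\Gamma_n\in[1,\infty]$ is such that

$$\kappa=\lim_{n\to\infty}\frac{\log\min(\Gamma_n,\sqrt N)}{\log n}$$

exists. The sequence $\ell_n$ satisfies $\log\ell_n/\log\log n\to\infty$ and $\log\ell_n/\log n\to0$.

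The main case is $\Gamma_n=\infty$, for which $\kappa=(1-\delta)/2$. The last assumption serves only to remove smoothing bias.

**Assumption (D)** The functions $f_0$ and $f_1(\cdot,y)$, $0\le y\le1$, lie in a fixed Hölder ball of order $\beta\in(0,2]$ on the set in (A), and $\delta>d/(2\beta+d)$.

### 2.2 The estimators and their maximal deviation

Put $K_x=K((x-X)/h)$. Define the kernel-weighted law $P_x$ and its estimator by

$$P_xF=\frac{E\{K_xF(O)\}}{EK_x},\qquad \widehat P_xF=\sum_{i=1}^nw_i(x)F(O_i),\qquad w_i(x)=\frac{K((x-X_i)/h)}{\sum_jK((x-X_j)/h)}.$$

The smoothed curve and its estimator are

$$m_{\varphi,h}(x)=m_\varphi[P_x],\qquad \widehat m_\varphi(x)=m_\varphi[\widehat P_x].\tag{6}$$

With probability tending to one, no denominator vanishes for any $x\in[0,1]^d$. Let $\widehat\psi_{x,\varphi}$ be (5) at $Q=\widehat P_x$, and set

$$\widehat s_\varphi(x)=\Big\{\sum_{i=1}^nw_i^2(x)\,\widehat\psi_{x,\varphi}^{\,2}(O_i)\Big\}^{1/2}+\frac{\ell_n\Omega_\varphi}{N},\qquad \Omega_\varphi=\frac{\max\varphi}{\int_0^1\varphi}.\tag{7}$$

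The first term is the usual sandwich standard error. The second is discussed in Remark 1. Our statistic is

$$T_n=\sup_{x\in[0,1]^d}\ \sup_{\varphi\in\mathcal M(\Gamma_n)}\frac{|\widehat m_\varphi(x)-m_{\varphi,h}(x)|}{\widehat s_\varphi(x)}.$$

The function

$$I(t)=\tfrac12t^2-\tfrac32\kappa^{2/3}t^{2/3}+\kappa,\qquad t\ge\sqrt\kappa,\tag{8}$$

increases strictly from $0$ to $\infty$, and (3) says that $I(\tau)=\delta$. Put

$$a_n=I'(\tau)\sqrt{\log n}=\big(\tau-\kappa^{2/3}\tau^{-1/3}\big)\sqrt{\log n}.$$

**Theorem 1** *Suppose that* (A)–(C) *hold. There are constants $b_n=\{\tau+o(1)\}\sqrt{\log n}$, depending on the law of the data, such that*

$$P\{a_n(T_n-b_n)\le z\}\longrightarrow\exp(-e^{-z}),\qquad z\in\mathbb R.$$

*Both limits are uniform over the laws that satisfy* (A) *with the same open set and the same $C_0$.*

*If instead $\varphi=\varphi_n\in\mathcal M(\infty)$ is a single nonrandom function, the supremum over $x$ alone is at most $\{\sqrt{2\delta}+o_p(1)\}\sqrt{\log n}$. Equality holds when $\varphi$ does not depend on $n$.*

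Thus simultaneity over mechanisms costs the factor $\tau/\sqrt{2\delta}$. This factor does not depend on the kernel or on the law of the data, and it exceeds one exactly when $\kappa>0$.

Theorem 1 gives $b_n$ explicitly only to first order, so we estimate it. Let $\xi_1,\dots,\xi_n$ be independent standard normal variables, independent of the data, and put

$$T_n^\xi=\sup_{x\in[0,1]^d}\ \sup_{\varphi\in\mathcal M(\Gamma_n)}\frac{\big|\sum_i\xi_iw_i(x)\widehat\psi_{x,\varphi}(O_i)\big|}{\widehat s_\varphi(x)}.$$

Let $\widehat b_n$ be the $e^{-1}$-quantile of $T_n^\xi$ given the data.

**Theorem 2** *Under* (A)–(C), *$a_n(\widehat b_n-b_n)\to_p0$. Hence, for $0<\alpha<1$, the probability that*

$$\widehat m_\varphi(x)\ \pm\ \widehat s_\varphi(x)\Big\{\widehat b_n-\frac1{a_n}\log\log\frac1{1-\alpha}\Big\}\tag{9}$$

*contains $m_{\varphi,h}(x)$ for all $x\in[0,1]^d$ and all $\varphi\in\mathcal M(\Gamma_n)$ tends to $1-\alpha$. If* (D) *also holds, then $m_{\varphi,h}$ may be replaced by $m_\varphi$, both here and in Theorem 1.*

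Under (D) with $\Gamma_n=\infty$, there is therefore one event, of probability tending to $1-\alpha$, on which every mechanism in (2) has its regression curve inside its own band. The mechanism may be chosen after seeing the data. The bands do not, of course, reveal which mechanism is true.

**Remark 1** If $\Gamma_n\le\sqrt N/\ell_n^2$, the second term of (7) is $O_p(1/\ell_n)$ times the first and can be deleted. For $\Gamma_n=\infty$ some such term is necessary. Fix $x$ and put $y_n=1/(N\log n)$. With probability tending to one, no respondent in the window has $Y\le y_n$. The functions $1$ and $1+y_n^{-1}\mathbf 1\{y\le y_n\}$ then give the same estimate and the same sandwich error, although their targets stay a fixed distance apart.

**Remark 2** Each mechanism can be charged according to its own range. Write $\tau(\kappa)$ for the solution of (3), which is continuous in $\kappa$, and put $\kappa_\varphi=\log\min(\max\varphi/\min\varphi,\sqrt N)/\log n$. Apply Theorem 1 to finitely many sequences $\Gamma_n=n^{\kappa_j}$ and to $\Gamma_n=\infty$. For every $\epsilon>0$, with probability tending to one,

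$$|\widehat m_\varphi(x)-m_{\varphi,h}(x)|\le\{\tau(\kappa_\varphi)+\epsilon\}\sqrt{\log n}\ \widehat s_\varphi(x)\quad\text{for all }x\in[0,1]^d,\ \varphi\in\mathcal M(\infty).$$

#### 2.2.1 The constant cannot be improved

Let $P^0$ be a law of $(X,O)$ satisfying (A), and put $\mathcal U_n=\{P:|dP/dP^0-1|\le1/\log n\}$.

**Theorem 3** *Suppose that* (B) *and* (C) *hold, and let $t<\tau$. For arbitrary estimators $\widetilde m_\varphi(x)$,*

$$\inf_{P\in\mathcal U_n}P\Big\{|\widetilde m_\varphi(x)-m_{\varphi,h}(x)|\le t\sqrt{\log n}\ \widehat s_\varphi(x)\ \text{ for all }x\in[0,1]^d,\ \varphi\in\mathcal M(\Gamma_n)\Big\}\longrightarrow0,$$

*where $m_{\varphi,h}$ is computed under $P$.*

By Theorem 1, the same infimum tends to one when $t>\tau$ and $\widetilde m_\varphi=\widehat m_\varphi$. So $\tau$ is the exact local minimax constant at every $P^0$. This statement concerns the smoothed curves at the given bandwidth. It makes no claim about the best bandwidth for a given smoothness class.

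## 3 Numerical examples

For $\kappa>0$, the substitution $r=(\tau^2/\kappa)^{1/3}$ turns (3) into

$$(r-1)^2(r+2)=\frac{2\delta}{\kappa},\qquad \frac{\tau^2}{2\delta}=\frac{r^3}{(r-1)^2(r+2)}.$$

The width factor is therefore an increasing function of $\kappa/\delta$ alone.

**Table 1** Limiting width and scale, relative to a single mechanism

| $\kappa/\delta$ | $\delta$ when $\Gamma_n=\infty$ | $r$ | $\tau/\sqrt{2\delta}$ | $a_n/\sqrt{2\delta\log n}$ |
|---|---|---|---|---|
| $0$ | – | – | 1 | 1 |
| $1/10$ | $5/6$ | $3$ | 1.162 | 1.033 |
| $1/2$ | $1/2$ | $2$ | 1.414 | 1.061 |
| $1$ | $1/3$ | $\sqrt3$ | 1.612 | 1.075 |
| $2$ | $1/5$ | $2\cos40^\circ$ | 1.896 | 1.088 |

Throughout the range $1/5<\delta<1/3$, less than doubling the bands makes them valid for all monotone mechanisms at once. The entries are limits computed from (3), not simulation results. Convergence may be slow, so they should not replace $\widehat b_n$ in (9).

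## Appendix: Proofs

Write $L=\log n$, $\ell=\ell_n$, $\Gamma_*=\min(\Gamma_n,\sqrt N)$ and $B=N^{1/2}\ell^{-1/4}$, and take $n$ large. Constants $c,C$ and all remainders are uniform in $x$, in $\varphi$ and over the laws in Theorem 1. The symbol $\varrho$ denotes a nonrandom sequence that is $O(L^{-j})$ for every $j$, and it may change from line to line. An example is $L^CB/\sqrt N$.

Let $\mathbb P_n$ be the empirical measure, $\mathbb G_n=\sqrt n(\mathbb P_n-P)$ and $\mathbb G_n^\xi F=n^{-1/2}\sum_i\xi_iF(X_i,O_i)$. Let $G$ be the isonormal Gaussian process on $L^2(P)$. For functions of $O$, put $\|F\|^2=F(0,0)^2+\int_0^1F(1,y)^2dy$.

Besides the inequalities of Bernstein and Borell and the Gärtner–Ellis theorem, we use three published facts.

**(F1)** (Chernozhukov et al. 2017, Proposition 2.1 and Corollary 4.2.) Consider $p\ge3$ functions with mean zero and variance one, bounded by $D$. On hyperrectangles, their joint laws under $\mathbb G_n$ and $G$ differ by at most $C\{D^2\log^7(pn)/n\}^{1/6}$. With probability at least $1-1/n$, the same bound holds for the conditional law of $\mathbb G_n^\xi$ applied to the empirically centered functions.

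**(F2)** (Shapiro 1985; the mixing weights are in Kabluchko et al. 2017.) Let $\chi_k$ be the length of the projection of a standard normal vector onto $\{v_1\ge\dots\ge v_k\ge0\}$. Then $\chi_k^2$ is a mixture of chi-square variables whose degrees of freedom have generating function $\prod_{i\le k}(z+2i-1)/(2i)$. Consequently, for fixed $\theta<1/2$,

$$Ee^{\theta\chi_k^2}=\prod_{i=1}^k\Big\{1+\frac{(1-2\theta)^{-1/2}-1}{2i}\Big\}\asymp k^{\{(1-2\theta)^{-1/2}-1\}/2}.\tag{10}$$

**(F3)** (Ehrhard 1983.) If $S$ is the largest absolute coordinate of a centered Gaussian vector, then $t\mapsto\Phi^{-1}\{P(S\le t)\}$ is concave on $(0,\infty)$. Here $\Phi$ is the standard normal distribution function.

The reflection $Y\mapsto1-Y$ exchanges the two directions of monotonicity, and rescaling $\varphi$ changes nothing. We therefore write all bounds for nonincreasing $\varphi$ with $\varphi(0)=1$. The index sets below also contain the reflected functions.

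From now on $\mu,\omega,\psi$ are taken at $Q=P_x$, and $\Omega=\Omega_\varphi$. Define $A=\mu\Delta\omega(Y)$ and

$$s=\frac{(EK_x^2\psi^2)^{1/2}}{\sqrt n\,EK_x}+\frac{\ell\Omega}{N},\qquad \sigma=\sqrt N\,s,\qquad u_{x,\varphi}=\frac{K_x\psi}{\sqrt n\,s\,EK_x}.$$

Thus $Eu_{x,\varphi}=0$ and $Eu_{x,\varphi}^2\le1$.

Let primes refer to another law $Q'$ with the same $\varphi$, and let $\lambda=\omega'/\omega$, which is a constant. Direct algebra gives

$$m_\varphi[Q']-m_\varphi[Q]=Q'\psi+(\lambda-1)\,Q'(\Delta Y\omega-A),\tag{11}$$

$$\psi'-\psi=(\mu'-\mu)(1-\Delta)-(m_\varphi[Q']-m_\varphi[Q])+(\lambda-1)\Delta Y\omega-(\lambda\mu'/\mu-1)A.\tag{12}$$

Note that $Q(\Delta Y\omega-A)=0$.

**Lemma 1** *We have $\omega\asymp\Omega\varphi$, $y\omega(y)\le C$, $\mu\ge c/\Omega$, and $\sigma\asymp1+\|A\|+\ell\Omega/\sqrt N$. The function $R=\psi+A$ is bounded by $C$, and its variation in $y$ over any interval $[y_0/2,y_0]\subset[0,1]$ is at most $C$.*

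Divide $[0,1]$ into $n^3$ equal intervals. Let $\mathcal M^*$ consist of the members of $\mathcal M(\Gamma_n)$ that are constant on these intervals and have $\Omega\le2B^2$.

Define the rounding $\Pi_j(x,\varphi)$ as follows. Round each coordinate of $x$ down to a multiple of $2^{-j}h$, and round $\log\{(\varphi+n^{-3})/(1+n^{-3})\}$ up to a multiple of $2^{-j}$. This preserves monotonicity and the value $\varphi(0)=1$, and it does not increase $\Omega$. Fix $j_0$ with $2^{j_0}\asymp L^4$, and put $\mathcal N=\Pi_{j_0}([0,1]^d\times\mathcal M^*)$.

**Lemma 2** *We have $\log|\mathcal N|\le CL^6$. Let $F_{x,\varphi}$ be $u_{x,\varphi}$, or $h^{d/2}u_{x,\varphi}^2/B$, or $h^{-d/2}K_xU$ with $U$ one of*

$$1,\quad\Delta,\quad\Delta Y,\quad\Delta Y\omega,\quad A/\sigma,\quad\Delta\omega/B,\quad\Delta Y\omega/(\mu B).\tag{13}$$

*Let $Z$ be $\mathbb G_n$, $\mathbb G_n^\xi$ or $G$. With probability at least $1-e^{-cL^2}$, for all $(x,\varphi)\in[0,1]^d\times\mathcal M^*$,*

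$$|Z(F_{x,\varphi})|\le L^C,\qquad |Z(F_{x,\varphi})-Z(F_{\Pi_{j_0}(x,\varphi)})|\le C/L.$$

For a grid point $x$ of $\mathcal N$, let $S_x=\max\{|G(u_{x,\varphi})|:(x,\varphi)\in\mathcal N\}$. The next lemma is the source of equation (3).

**Lemma 3** *Let $t>\sqrt\kappa$. Then $P(S_x>t\sqrt L)\le n^{-I(t)+o(1)}$.*

*Moreover, there is a partition $\mathcal J$ of $[0,1]$ into at most $CL^4$ intervals, each of length at least $\ell^2/N$, and a set $\mathcal M^\circ\subset\mathcal M^*$ of functions constant on these intervals, such that for all $x\in[0,1]^d$,*

$$P\Big\{\sup_{\varphi\in\mathcal M^\circ}|G(u_{x,\varphi})|>t\sqrt L\Big\}\ge n^{-I(t)-o(1)}.\tag{14}$$

### Proof of Theorems 1 and 2

*Step 1: reduction to $\mathcal M^*$.* If $\Omega>B^2$, then $\widehat s\ge\sqrt\ell$. Also $|\widehat m_\varphi-m_{\varphi,h}|\le1$ and $\sum_iw_i|\widehat\psi(O_i)|\le2$. With probability tending to one, such $\varphi$ therefore contribute at most $\varrho$ to $T_n$ and $T_n^\xi$.

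With probability $1-O(1/n)$, each of the $n^3$ intervals contains at most one observed response, and the two end intervals contain none. Let $\Omega_\varphi\le B^2$. On each interval, define $\varphi^*$ as the value of $\varphi$ at the response it contains, or at its left end if it contains none. Then $\int|\varphi-\varphi^*|\le n^{-3}$, so

$$\varphi^*\in\mathcal M^*,\qquad \Omega_{\varphi^*}/\Omega_\varphi=1+O(n^{-2}),\qquad m_{\varphi^*,h}-m_{\varphi,h}=O(n^{-2}).$$

The quantities $\widehat m_\varphi$ and $\widehat\psi(O_i)$ are unchanged, and $\widehat s\ge1/n$. It is thus enough to take both suprema over $\mathcal M^*$.

*Step 2: linearization.* Work on the events of Lemma 2. By (13), the average $\mathbb P_nK_x$ and the $\widehat P_x$-means of $1-\Delta$, $\Delta Y$, $\Delta\varphi$ and $\Delta Y\varphi$ are $1+O(\varrho)$ times their population values. So for $Q'=\widehat P_x$, the number $\lambda-1$ and all coefficients in (12) are $O(\varrho)$.

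Let $\widehat u$ be $u=u_{x,\varphi}$ with $\widehat\psi$ in place of $\psi$ in the numerator. Then $\widehat u-u$ is a combination, with coefficients $O(\varrho)$, of the functions $h^{-d/2}K_xU$ for $U=1,\Delta,\Delta Y\omega,A/\sigma$. Hence

$$\mathbb G_n^\xi(\widehat u-u)=O(\varrho),\qquad |\widehat u-u|\le\varrho\,(|u|+h^{-d/2}K_x).$$

Lemma 2 also gives $\mathbb P_nu^2=Eu^2+O(\varrho)$. Therefore

$$\frac{\widehat s}{s}=\frac{EK_x}{\mathbb P_nK_x}(\mathbb P_n\widehat u^2)^{1/2}+\frac{\ell\Omega}{Ns}=(Eu^2)^{1/2}+\frac{\ell\Omega}{Ns}+O(\varrho)=1+O(\varrho).\tag{15}$$

By (11) and Lemma 2, $(\widehat m_\varphi-m_{\varphi,h})/s=\mathbb G_nu+O(\varrho)$. We conclude that, with probability tending to one,

$$T_n=\max_{\mathcal N}|\mathbb G_nu|+O(1/L),\qquad T_n^\xi=\max_{\mathcal N}|\mathbb G_n^\xi u|+O(1/L).\tag{16}$$

*Step 3: Gaussian approximation.* Put $S=\max_{\mathcal N}|G(u)|$. Lemma 1 gives $|u|\le CBh^{-d/2}$. By Bernstein's inequality and $\log|\mathcal N|\le CL^6$, the members of $\mathcal N$ with $Eu^2\le L^{-8}$ contribute at most $C/L$ to each of the three maxima, with probability tending to one.

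Standardize the remaining members and apply (F1) with $D=CL^4Bh^{-d/2}$. The error is $\varrho$. Empirical centering changes $\mathbb G_n^\xi u$ by $O_p(L^Cn^{-1/2})$. Hence the distribution function of $\max_{\mathcal N}|\mathbb G_nu|$ differs from that of $S$ by $o(1)$, uniformly on $[1,\infty)$. The same holds in probability for the conditional distribution function of $\max_{\mathcal N}|\mathbb G_n^\xi u|$.

*Step 4: the law of $S$.* Divide $[0,1]^d$ into $\lfloor1/(3h)\rfloor^d\asymp n^\delta$ equal cubes, called cells. Call a nonempty union of at most $L^d$ cells a block. For a block $D$, let $S_D$ be the maximum of $S_x$ over its grid points. Blocks that do not touch have independent maxima, because the corresponding functions have disjoint supports.

A block contains between $1$ and $L^C$ grid points. Lemmas 2 and 3 and the continuity of $I$ therefore give, uniformly over blocks,

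$$P(S_D>t\sqrt L)=n^{-I(t)+o(1)},\qquad t>\sqrt\kappa.\tag{17}$$

Define $b_n$ by $P(S\le b_n)=e^{-1}$. The cells can be split into $2^d$ classes, each consisting of cells that do not touch. A union bound, together with independence within a class, shows from (17) that $S/\sqrt L\to_p\tau$. Thus $b_n/\sqrt L\to\tau$.

By (F3), the functions

$$t\mapsto L^{-1/2}\,\Phi^{-1}\{P(S_D\le t\sqrt L)\}$$

are concave. By (17), they converge to $\sqrt{2I(t)}$ along any sequence of blocks. The limit is continuously differentiable near $\tau$, so their slopes converge uniformly there.

Raising the level from $b_n$ to $b_n+z/a_n$ therefore increases the normal quantile, which is asymptotic to $\sqrt{2\delta L}$, by

$$\frac z{a_n}\Big\{\frac{I'(\tau)}{\sqrt{2\delta}}+o(1)\Big\}=\frac{z+o(1)}{\sqrt{2\delta L}}.$$

With $p_D(z)=P(S_D>b_n+z/a_n)$, Mills' ratio gives, uniformly over blocks,

$$p_D(z)=\{e^{-z}+o(1)\}\,p_D(0),\qquad p_D(0)\to0.\tag{18}$$

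Within each of the $2^d$ classes, $\prod\{1-p_D(0)\}\ge e^{-1}$. So the sum of $p_D(0)$ over all cells is at most $2^d$. Index the cells by integer vectors. Given a residue modulo $\lceil L\rceil$, delete the cells having some coordinate congruent to it. Each cell is deleted for at most $d$ residues. For some residue, the deleted cells thus satisfy $\sum p_D(0)\le d2^d/L$, and by (18) they also satisfy $\sum p_D(z)\to0$.

The remaining cells form blocks $D_1,D_2,\dots$ that do not touch. Hence

$$P(S\le b_n+z/a_n)=\prod_j\{1-p_{D_j}(z)\}+o(1)=\exp\Big\{-e^{-z}\sum_jp_{D_j}(0)\Big\}+o(1).$$

Taking $z=0$ shows that the last sum tends to one. So $a_n(S-b_n)$ has the Gumbel limit.

*Step 5: conclusions.* Since $a_n/L\to0$, (16) and Step 3 transfer this limit to $T_n$ and, conditionally in probability, to $T_n^\xi$. The $e^{-1}$-quantile of the limit is zero. Hence $a_n(\widehat b_n-b_n)\to_p0$, and the coverage of (9) follows.

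For a single $\varphi_n$, the case $\Omega>B^2$ is settled in Step 1. Otherwise Lemma 2 and Steps 2 and 3 apply with $\{\varphi_n\}$ in place of $\mathcal M^*$, since step functions were needed there only for counting. Now $S$ is the maximum of $n^{\delta+o(1)}$ absolute normal variables with variances at most one, of which at least $cn^\delta$ are independent. For fixed $\varphi$ the variances tend to one. This proves the last part of Theorem 1.

Under (D), the density of $P_x$ with respect to the conditional law of $O$ given $X=x$ is $1+O(h^\beta)$. By (4), $m_{\varphi,h}-m_\varphi=O(h^\beta)$ for all $\varphi$. Step 1, (15) and Lemma 1 give $\widehat s\ge c/\sqrt N$ with probability tending to one. Changing the target therefore changes the statistics by $O(\sqrt Nh^\beta)=O(\varrho)$. □

### Proof of Theorem 3

Choose $t'$ with $\max(t,\sqrt\kappa)<t'<\tau$. Choose $J\asymp n^\delta$ points $x_1,\dots,x_J\in[0,1]^d$ with disjoint kernel windows. Compute $u$, $s$, inner products and the norm $\|\cdot\|_2$ under $P^0$.

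Let $V_l$ be the span of $\{u_{x_l,\varphi}:\varphi\in\mathcal M^\circ\}$. Its members have mean zero and the form $K_{x_l}F(O)$, with $F(1,\cdot)$ affine on each interval of $\mathcal J$. Therefore

$$\dim V_l\le CL^4,\qquad \sup|\theta|\le C\ell^{-1}\sqrt n\,\|\theta\|_2\quad(\theta\in V_l).\tag{19}$$

Draw $\theta_l$ independently and uniformly from the balls of radius $L^8$ in $V_l$. Define

$$\frac{dP^\theta}{dP^0}=1+n^{-1/2}\sum_{l=1}^J\theta_l.$$

By (19) this density is $1+O(\varrho)$, so $P^\theta\in\mathcal U_n$. It suffices to show that the event in the theorem has probability tending to zero under the joint law of $\theta$ and the data.

By (11), (12) and Lemma 1, for $\varphi\in\mathcal M^\circ$ we have $s^\theta/s=1+O(\varrho)$ and

$$\frac{m^\theta_{\varphi,h}(x_l)-m^0_{\varphi,h}(x_l)}{s}=\langle\theta_l,u_{x_l,\varphi}\rangle+O(\varrho).$$

Also, (15) holds uniformly over the laws $P^\theta$. Outside an event of vanishing probability, the event in the theorem thus implies that every $\theta_l$ lies in the data-dependent convex set

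$$H_l=\Big\{\theta\in V_l:\Big|\langle\theta,u_{x_l,\varphi}\rangle-\frac{\widetilde m_\varphi(x_l)-m^0_{\varphi,h}(x_l)}{s}\Big|\le t'\sqrt L\ \text{ for all }\varphi\in\mathcal M^\circ\Big\}.$$

Define $\zeta_l\in V_l$ by $\langle\zeta_l,v\rangle=\sqrt n\,\mathbb P_nv$ for $v\in V_l$. Its mean under $P^\theta$ is $\theta_l$. Apply Bernstein's inequality and (19) to an orthonormal basis of $V_l$ and to products of its members. With probability tending to one, for all $l$ and all $v\in V_l$,

$$\|\zeta_l-\theta_l\|_2\le L^3,\qquad \mathbb P_nv^2=\{1+O(\varrho)\}\|v\|_2^2.$$

The prior probability of $\|\theta_l\|_2\le L^8-2L^3$ is at least $(1-2L^{-5})^{CL^4}\to1$. So, with probability tending to one, at least $J/2$ indices satisfy $\|\zeta_l\|_2\le L^8-L^3$. Call these indices good.

Because the windows are disjoint, the likelihood factorizes over $l$, and so does the posterior. Uniformly on the ball, the logarithm of the $l$th factor is

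$$\sum_i\log\{1+n^{-1/2}v(X_i,O_i)\}=\langle\zeta_l,v\rangle-\tfrac12\|v\|_2^2+O(\varrho).$$

For a good $l$, the standard normal law centered at $\zeta_l$ puts mass at most $e^{-cL^6}$ outside the ball. On the ball, the posterior density is therefore $1+o(1)$ times this normal density.

Let $\gamma_l$ be the standard Gaussian measure on $V_l$. By symmetry and log-concavity,

$$\gamma_l(H_l-\zeta_l)\le\gamma_l\{\tfrac12(H_l-H_l)\}\le P\Big\{\sup_{\varphi\in\mathcal M^\circ}|G(u_{x_l,\varphi})|\le t'\sqrt L\Big\}.$$

By (14), the posterior probability of $\theta_l\notin H_l$ is at least $n^{-I(t')-o(1)}$ for each good $l$. The posterior probability that $\theta_l\in H_l$ for all $l$ is then at most $\exp\{-n^{\delta-I(t')-o(1)}\}$. This tends to zero because $I(t')<\delta$. □

### Proof of Lemma 1

Let $\widetilde P_x$ be defined like $P_x$, with $K_x^2$ in place of $K_x$. By (A) and (B), both laws give mass $\asymp1$ to $\{\Delta=0\}$ and have densities $\asymp1$ on $\{\Delta=1\}$. Hence $\omega\asymp\Omega\varphi$ and $\mu\asymp\Omega\int y\varphi$. Since $\varphi$ is nonincreasing and at most one,

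$$y\varphi(y)\le1/\Omega,\qquad \int_0^1y\varphi(y)\,dy\ge1/(2\Omega^2).\tag{20}$$

This gives the bounds on $y\omega$ and $\mu$. The claims on

$$R=\Delta Y+(1-\Delta)\mu-m_\varphi[P_x]+\Delta Y\omega$$

follow, because the variation of $y\omega(y)$ on $[y_0/2,y_0]$ is at most $2y_0\,\omega(y_0/2)$.

The first term of $\sigma$ is $\asymp\|\psi\|$, and $\big|\|\psi\|-\|A\|\big|\le C$. Finally, $\psi(1,y)-\psi(0,0)=\{1+\omega(y)\}(y-\mu)$ has norm at least $12^{-1/2}$ in $L^2[0,1]$. So $\|\psi\|\ge c$, and $\|\psi\|\asymp1+\|A\|$. □

### Proof of Lemma 2

Put $H=C(1+U)$ for the functions (13), and $H=C(1+A/\sigma)$ for the other two families. If $\Omega\le2B^2$, Lemma 1 gives

$$|F_{x,\varphi}|\le h^{-d/2}H,\qquad\|H\|\le C,\qquad\sup H\le CB.$$

For the last two functions in (13), this uses that they are bounded by $CB$ and have integral at most $C/B$.

Suppose that $|x'-x|\le\epsilon h$ and $|\varphi'-\varphi|\le\epsilon(\varphi+n^{-3})$, where $\epsilon\le1/L$. Since $K$ is Lipschitz, $dP_{x'}/dP_x=1+O(\epsilon)$. By (20) and $\Omega\le n$, the integrals $\int\varphi$ and $\int y\varphi$ change by factors $1+O(\epsilon)$. So do $\mu$ and $\Omega$. It follows in turn that

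$$|\omega'-\omega|\le C\epsilon(\omega+n^{-2}),\qquad|A'-A|+|\psi'-\psi|\le C\epsilon(1+A),\qquad\sigma'/\sigma=1+O(\epsilon).$$

For every family, therefore,

$$|F_{x',\varphi'}-F_{x,\varphi}|\le C\epsilon\,h^{-d/2}H\,\mathbf 1\{|X-x|_\infty\le2h\}.\tag{21}$$

A rounded function at level $j$ has at most $C2^jL$ possible values, and each of its upper level sets is an interval with an endpoint among $n^3+1$ points. So the range of $\Pi_j$ has logarithmic size at most $C2^jL^2$. In particular $\log|\mathcal N|\le CL^6$.

By (21), the link $F_{\Pi_{j+1}}-F_{\Pi_j}$ has $L^2(P)$ norm at most $C2^{-j}$ and supremum at most $C2^{-j}Bh^{-d/2}$. Bernstein's inequality applies also after multiplication by $\xi_i$. It shows that, outside probability $e^{-2^jL^2}$, all links at level $j$ satisfy

$$|Z(F_{\Pi_{j+1}}-F_{\Pi_j})|\le C2^{-j/2}L+CL^2B/\sqrt N.$$

For $G$ the second term is absent, and we sum over all $j\ge j_0$. For the other two processes we stop at $j=\lceil3\log_2n\rceil$. By (21), what remains is at most $Cn^{-2}(1+\max_i|\xi_i|)$, and $\max_i|\xi_i|\le L$ outside probability $e^{-cL^2}$. In each case the total is at most $C/L$. One more union bound over $\mathcal N$ gives $|Z(F)|\le L^C$. □

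### Proof of Lemma 3

Fix $x$. The process $W(F)=G(K_xF)/(EK_x^2)^{1/2}$ is isonormal on $L^2(\widetilde P_x)$, whose norm we denote by $\|\cdot\|_x$. We have

$$G(u_{x,\varphi})=W(\psi)/\bar\sigma,\qquad \bar\sigma=\|\psi\|_x+c_x\ell\Omega/\sqrt N,\qquad c_x\asymp1.$$

Let $\nu$ be the part of $\widetilde P_x$ on $\{\Delta=1\}$, viewed as a measure on $[0,1]$. Functions of $y$ are extended by zero to $\{\Delta=0\}$. We use two consequences of the fact that $y\mapsto W(\mathbf 1_{[0,y]})$ is a time-changed Brownian motion.

(a) Consider the functions supported on an interval of length $a$, with supremum and variation at most $C$. Integration by parts gives $E\sup|W(F)|\le C\sqrt a$ over this class. Summing over dyadic intervals gives $E\sup|W(F)|\le C$ over all $F$ with the properties of $R$ in Lemma 1.

(b) Let a bar denote $\nu$-averaging over the intervals of a partition. Then $W(\mathbf 1_{[0,y]}-\overline{\mathbf 1_{[0,y]}})$ is the value at $y$ of the Brownian bridge on the interval containing $y$. For nonincreasing $v\ge0$, the variable $W(v-\bar v)$ is the integral of these values against $|dv|$.

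*Upper bound.* Fix a small $\eta>0$. Write $\psi/\bar\sigma=e_1+e_2+e_3$, where

$$e_1=-\frac{A}{\bar\sigma}\mathbf 1\{Y\le\eta\},\qquad e_2=\frac\psi{\bar\sigma}\mathbf 1\{\Delta=0\text{ or }Y>\eta\},\qquad e_3=\frac{\Delta R}{\bar\sigma}\mathbf 1\{Y\le\eta\}.$$

By Lemma 1 and $\Omega\le\Gamma_n$, the function $-e_1$ is nonnegative, nonincreasing and at most $C\Gamma_*$. Divide $[0,\eta]$ into $k=\lceil\Gamma_*^2L\rceil$ intervals of equal $\nu$-measure, and let $\bar e_1$ be the average of $e_1$ over them. Then $\|e_1-\bar e_1\|_x\le C/\sqrt L$. By (b),

$$E\sup_\varphi|W(e_1-\bar e_1)|\le C\Gamma_*\sqrt{\log(2k)/k}\le C.$$

Since $\omega\le C/\eta$ on $[\eta,1]$, the function $e_2$ has supremum and variation at most $C_\eta$. It is therefore within $\sqrt\eta$, in the norm $\|\cdot\|_x$, of a member $v$ of a set $\mathcal V$ of at most $C_\eta$ nonzero functions vanishing on $\{\Delta=1,Y\le\eta\}$. Also $\|e_3\|_x\le C\sqrt\eta$.

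By these bounds and (a), the remainder $\psi/\bar\sigma-\bar e_1-v$ has norm at most $C\sqrt\eta$, and the expected supremum of $|W|$ over all remainders is at most $C_\eta$. By Borell's inequality, this supremum exceeds $\eta^{1/4}\sqrt L$ with probability at most $n^{-c/\sqrt\eta}$ for large $n$.

The functions $\bar e_1$ and $v$ have disjoint supports, and $\|\bar e_1+v\|_x\le1+C\sqrt\eta$. The Cauchy–Schwarz inequality gives

$$W(\bar e_1+v)\le(1+C\sqrt\eta)(\chi_k^2+\zeta^2)^{1/2},\qquad \zeta=\max_{v\in\mathcal V}\frac{|W(v)|}{\|v\|_x},$$

where $\chi_k$ has the law in (F2) and is independent of $\zeta$. The same bound in law holds for $-W$.

For $0<\theta<1/2$ we have $Ee^{\theta\zeta^2}\le C_{\eta,\theta}$. Since $k=n^{2\kappa+o(1)}$, (10) gives

$$P(\chi_k^2+\zeta^2>t^2L)\le n^{-\theta t^2+\kappa\{(1-2\theta)^{-1/2}-1\}+o(1)}.$$

For $t>\sqrt\kappa$,

$$\sup_{0<\theta<1/2}\big[\theta t^2-\kappa\{(1-2\theta)^{-1/2}-1\}\big]=I(t).\tag{22}$$

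When $\kappa>0$, the supremum is attained at $(1-2\theta)^{-3/2}=t^2/\kappa$. Letting $n\to\infty$ and then $\eta\to0$ proves the upper bound.

*Lower bound.* If $\kappa=0$, take $\mathcal M^\circ=\{1\}$ and the trivial partition. Then $Eu_{x,1}^2\to1$ and $I(t)=t^2/2$, so (14) is the normal tail bound.

Let $\kappa>0$, and now put $k=\lfloor\Gamma_*^2/\ell^3\rfloor=n^{2\kappa+o(1)}$. Choose $\mathcal J$ with endpoints at multiples of $n^{-3}$, so that its first interval has length $\asymp L^{-3}/k$ and every other interval, with left end $y$, has length $\asymp L^{-3}y$. It has at most $CL^4$ intervals, each of length at least $\ell^2/N$. Up to rescaling, let $\mathcal M^\circ$ consist of the nonincreasing step functions on $\mathcal J$ with values in $[1,\Gamma_*/\ell]$.

Divide $[0,L^{-2}]$ into $k$ intervals of equal $\nu$-measure. The first is $[0,y_1]$, with $y_1\asymp L^{-2}/k$. Consider the nonnegative nonincreasing step functions on these intervals that vanish beyond $L^{-2}$ and have $\|v\|_x\le1$. Let $v$ maximize $W(v)$ among them. Then $W(v)=\chi_k$ has the law in (F2), and $v\le CL\sqrt k$. Integration by parts and the Cauchy–Schwarz inequality give

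$$\int\sqrt y\,|dv(y)|=\sqrt{y_1}\,v(0)+\frac12\int_{y_1}^1\frac{v(y)}{\sqrt y}\,dy\le C\sqrt L.$$

Let $\bar v$ be the $\nu$-average of $v$ over $\mathcal J$. Outside probability $e^{-cL^2}$, each bridge in (b) is at most $L$ times the square root of the length of its interval. No jump of $v$ lies in the first interval of $\mathcal J$. Hence

$$|W(v-\bar v)|\le CL\cdot L^{-3/2}\int\sqrt y\,|dv|\le C.$$

Put $\varphi=1+L\bar v$. Its maximum is at most $CL^2\sqrt k\le\Gamma_*/\ell$. So $\varphi\in\mathcal M^\circ$ and $\ell\Omega/\sqrt N\le1$. Since $\int\bar v\le C/L$, both $\int\varphi$ and $\int y\varphi$ are $\asymp1$. Thus $A=c'\Delta\varphi$ with $c'\asymp1$, and

$$\psi=(R-c'\Delta)-c'L\bar v,\qquad\bar\sigma\le c'L+C.$$

By (a) and Borell's inequality, $|W(R-c'\Delta)|\le L$ simultaneously for all such $\varphi$, outside probability $e^{-cL^2}$. Outside these exceptional events,

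$$\sup_{\varphi\in\mathcal M^\circ}|G(u_{x,\varphi})|\ge(1-C/L)\chi_k-C.$$

By (10), $L^{-1}\log Ee^{\theta\chi_k^2}$ tends to $\kappa\{(1-2\theta)^{-1/2}-1\}$ for $\theta<1/2$, and it is infinite otherwise. This limit is lower semicontinuous, differentiable where finite, and steep. The Gärtner–Ellis theorem and (22) give $P(\chi_k>t\sqrt L)=n^{-I(t)+o(1)}$ for every $t>\sqrt\kappa$. Since $I$ is continuous, (14) follows. □
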